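# The decay exponent of the accelerated randomized Bregman-Kaczmarz method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated randomized Bregman-Kaczmarz method (ARBK) is known to have mean square error $O(t^{-2})$ after $t$ epochs. We determine its actual error on a given well-conditioned system with independent rows, for the minimum norm objective. Ordinary Kaczmarz converges geometrically on such a system. ARBK instead follows a power law for every right-hand side, and the exponent depends continuously on the matrix. For $m$ well-connected unit rows the error is of order $t^{-3-\nu}e^{-\nu t/m}$, where $\nu=m/(m+2\|A^\dagger\|_F^2)$, up to a factor $(\log m)^{1/3}$. For Gaussian $m\times n$ matrices the logarithm disappears, the exponent is $3+\frac{n-m}{3n-m}$, and single runs obey the law for polynomially many epochs. For orthonormal rows the exponent is $10/3$, the mean is carried by rare runs, and every moment of order above two grows exponentially.

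## 1 Introduction

We consider a linear system $Ax=b$, where $A\in\mathbb R^{m\times n}$ has linearly independent rows that are accessed in $M$ blocks, and the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Ax=b \tag{1.1}$$

with strongly convex $f$ and solution $\hat x$. Tondji, Necoara and Lorenz [1] proposed ARBK for (1.1). They proved $\mathbb E\|x^k-\hat x\|^2=O(t^{-2})$, where $t=1+k/M$ counts epochs. They also observed that the method oscillates and that it needs fewer epochs when $M$ is small, and they added restarts to obtain a linear rate.

A worst-case bound does not describe a given system. On a well-conditioned one, the Kaczmarz method and Nesterov's deterministic method both converge geometrically, so one might expect the same of their combination. We ask: *does ARBK really follow a power law on such a system, and with which exponent?*

We answer this for $f(x)=\frac12\|x\|^2$, the case used in [1, Section 5.1] to illustrate the acceleration mechanism. For single unit rows the answer is

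$$\mathbb E\|x^k-\hat x\|^2\approx t^{-3-\nu}e^{-\nu t/m}\|\hat x\|^2,\qquad \nu=\frac{m}{m+2\|A^\dagger\|_F^2}\in\Big(0,\frac13\Big], \tag{1.2}$$

in the precise senses listed in Section 1.2.

### 1.1 Related work

ARBK is the primal form of accelerated coordinate descent [2, 3]. For our objective and single rows it agrees, apart from the initial momentum parameter, with the parameter-free version of the method of Liu and Wright [4]. The bounds in [1–4] for this iteration are of order $t^{-2}$. Geometric rates per epoch are known without momentum [5], with momentum tuned to the smallest singular value [4, 6], and with restarts [1, 7]. We know of no matching upper and lower bounds for the untuned iteration on each given system.

In the deterministic setting, Nesterov's differential equation decays like $t^{-3}$ on positive definite quadratics [8], while the discrete method converges linearly [9]. Power laws for stochastic momentum methods are derived in [10, 11, 12]. There they are caused by eigenvalues near zero, whereas our spectra stay away from zero.

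The closest work is that of Paquette and Paquette [10]. They describe a diffusion model of stochastic momentum methods by a Volterra equation, and they prove convergence when the norm of its limiting convolution kernel is below one. Their formula for this norm equals exactly one at the limiting parameters of ARBK with independent unit rows. We treat this critical case, for the discrete algorithm and for deterministic matrices. The exponent comes from terms of order $1/t$ that the limiting kernel does not contain. Concentration inequalities for the non-accelerated method are given in [13].

Our energy is a rescaled variant of the Lyapunov function of [2–4]. Correcting it by solutions of Poisson equations is the perturbed Lyapunov function method [14]. The interpolation argument in Section 4.3 follows an idea of Meyers [15].

### 1.2 Contributions

1. For every matrix with independent rows, every partition into sufficiently many blocks and every right-hand side, we bound the error from above and below with explicit exponents in $(3,10/3]$ (Theorem 4.3). For single rows the exponents coincide if all rows make the same angle with the span of the others.
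2. For well-connected rows with arbitrary angles, we prove (1.2) up to a factor of order $(\log m)^{1/3}$ (Theorem 4.6).
3. For incoherent rows, we show that single runs follow the mean for polynomially many epochs (Theorem 4.7). This covers Gaussian matrices and fails for orthonormal rows.

### 1.3 Outline

Section 2 fixes notation. Section 3 writes ARBK as a random linear recursion and derives its energy balance. Section 4 contains the main results. Section 5 treats examples, including a local consequence for the sparse objective, and Section 6 concludes.

## 2 Notation and basic notions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $a_i^\top$ for the rows of $A$, and $A_{(1)},\dots,A_{(M)}$ for its blocks. Put $G=AA^\top$, $P_i=A_{(i)}^\top A_{(i)}$ and $H=A^\top A=\sum_iP_i$. We regard $H$ as an invertible operator on $\mathcal X=\mathcal R(A^\top)$ and set $\|p\|_*^2=\langle p,H^{-1}p\rangle$. Quadratic forms are identified with symmetric operators.

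Throughout we assume $b\ne0$ and

$$\|A_{(i)}\|\le1,\qquad \kappa^{-1}I\preceq G\preceq\kappa I. \tag{2.1}$$

The letter $C$ denotes positive constants that depend only on $\kappa$ and may change from line to line. The same holds for the constants in $O(\cdot)$ and $\asymp$. **We always assume that $M$ exceeds a constant of this kind.** We put $h=1/M$ and $t_k=1+kh$, and $\mathbb E_k$ is the expectation given the first $k$ sampled indices.

Let $\beta_i$ be the $i$-th diagonal block of $G^{-1}$. Since $AH^{-1}A^\top=I$ and $AH^{-2}A^\top=G^{-1}$,

$$A_{(i)}H^{-1}A_{(i)}^\top=I,\qquad A_{(i)}H^{-2}A_{(i)}^\top=\beta_i. \tag{2.2}$$

**Definition 2.1.** Let $\nu_-$ and $\nu_+$ be the smallest and largest eigenvalues occurring among the matrices $(I+2\beta_i)^{-1}$. Further, set

$$\nu=\frac{m}{m+2\operatorname{tr}G^{-1}},\qquad \sigma=\max_i\|I-A_{(i)}A_{(i)}^\top\|,\qquad \Gamma_\alpha(t)=t^{-3-\alpha}e^{-\alpha t/M}.$$

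From $\beta_i\succeq(A_{(i)}A_{(i)}^\top)^{-1}\succeq I$ we get $0<\nu_-\le\nu\le\nu_+\le1/3$. We have $\sigma=0$ when each block has orthonormal rows, in particular for single unit rows. For single rows, $\|a_i\|^2\beta_i=1/\sin^2\phi_i$, where $\phi_i$ is the angle between $a_i$ and the span of the other rows.

The momentum sequence is defined by $\theta_0=h$ and $\theta_{k+1}^2=(1-\theta_{k+1})\theta_k^2$ with $\theta_{k+1}>0$. It satisfies $\theta_{k+1}^{-1}-\theta_k^{-1}=(1+\sqrt{1-\theta_{k+1}})^{-1}\in[\frac12,1]$. Hence, with $\vartheta_k=M\theta_k\le1$,

$$\frac1{t_k}\le\vartheta_k\le\frac2{t_k},\qquad 0\le\vartheta_k-\vartheta_{k+1}\le h\vartheta_k^2,\qquad \prod_{j=1}^k(1-\theta_j)=\vartheta_k^2. \tag{2.3}$$

For martingale differences $d_l$ we use the Burkholder-Rosenthal inequality [16] and the von Bahr-Esseen inequality [17]:

$$\mathbb E\Big|\sum_ld_l\Big|^q\le C\,\mathbb E\Big(\sum_l\mathbb E_l|d_l|^2\Big)^{q/2}+C\sum_l\mathbb E|d_l|^q\qquad(2\le q\le4), \tag{2.4}$$

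$$\mathbb E\Big|\sum_ld_l\Big|^q\le2\sum_l\mathbb E|d_l|^q\qquad(1\le q\le2). \tag{2.5}$$

## 3 ARBK and its energy balance

Rescaling a block of equations does not change the primal iterates of ARBK, so we may scale each block to norm one. For $f=\frac12\|\cdot\|^2$, Algorithm 2 of [1] then reads as follows. We analyze it under the weaker normalization (2.1), which is needed in Section 5.3.

> **Algorithm 1 (ARBK).** Set $x^0=z^0=0$. For $k=0,1,\dots$:
> 1. $v^k=(1-\theta_k)x^k+\theta_kz^k$.
> 2. Draw $i=i_k$ uniformly from $\{1,\dots,M\}$ and put $w^k=A_{(i)}^\top(A_{(i)}v^k-b_{(i)})$.
> 3. $x^{k+1}=v^k-w^k$ and $z^{k+1}=z^k-w^k/\vartheta_k$.

The dual objective is $\frac12\langle y,Gy\rangle-\langle b,y\rangle$, and its optimality gap is $\frac12\|x^k-\hat x\|^2$. Our results therefore also describe APPROX [3] on positive definite quadratics.

Define the state $s^k=(c^k,p^k)\in\mathcal X^2$ by $c^k=v^k-\hat x$ and $p^k=\vartheta_k(z^k-\hat x)$. Then $s^0=-(\hat x,\hat x)$, $w^k=P_{i_k}c^k$, and

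$$s^{k+1}=D_{k+1}\big(s^k-(w^k,w^k)\big),\qquad D_k(c,p)=\big((1-\theta_k)c+h\sqrt{1-\theta_k}\,p,\ \sqrt{1-\theta_k}\,p\big). \tag{3.1}$$

The error is $x^k-\hat x=(c^k-hp^k)/(1-\theta_k)$. For a state $s=(c,p)$ we write $r_i=A_{(i)}c$ and

$$\mathcal E(s)=\|c-hp\|^2+\|p\|_*^2,\qquad \mathcal E_0(s)=\|c\|^2+\|p\|_*^2 .$$

Both forms are $\asymp\|s\|^2$, and they differ by $O(h)\|s\|^2$. The expected energy is $N_k=\mathbb E\,\mathcal E(s^k)$.

The first lemma shows that when $\sigma=0$ the Kaczmarz steps remove almost no energy.

**Lemma 3.1.** *Let $s^k=s=(c,p)$ and $\Delta(c)=\sum_i(\|r_i\|^2-\|P_ic\|^2)\in[0,\kappa\sigma\|c\|^2]$. Then*

$$\mathbb E_k\mathcal E(s^{k+1})=\mathcal E(s)-h^2\|p\|^2-h\Delta(c)-\theta_{k+1}\big(2\|c\|^2+\|p\|_*^2\big)+O(h\theta_k)\|s\|^2, \tag{3.2}$$

$$(1-Ch)\,\mathcal E(s)\le\mathbb E_k\mathcal E(s^{k+1})\le\mathcal E(s). \tag{3.3}$$

*Proof.* By (3.1),

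$$\mathcal E(s^{k+1})=(1-\theta_{k+1})^2\|c-w^k\|^2+(1-\theta_{k+1})\|p-w^k\|_*^2.$$

We have $\mathbb E_kw^k=hHc$, and $\|P_ic\|_*=\|r_i\|$ by (2.2). Therefore

$$\mathbb E_k\|c-w^k\|^2=\|c\|^2-h\|Ac\|^2-h\Delta(c),\qquad \mathbb E_k\|p-w^k\|_*^2=\|p\|_*^2-2h\langle c,p\rangle+h\|Ac\|^2 .$$

These two quantities add up to $\mathcal E(s)-h^2\|p\|^2-h\Delta(c)$. Both claims follow from $\theta_{k+1}\le\theta_k\le h$. ∎

For a quadratic form $W$ on $\mathcal X^2$ define

$$\mathcal LW(s)=2\langle Ws,Bs\rangle+\sum_iW\big((P_ic,P_ic)\big),\qquad B(c,p)=(p-Hc,\,-Hc).$$

**Lemma 3.2.** *If $s^k=s=(c,p)$, then*

$$\mathbb E_kW(s^{k+1})=W(s)+h\mathcal LW(s)-\theta_{k+1}\langle Ws,(2c,p)\rangle+O(h^2)\|W\|\|s\|^2 .$$

*Proof.* For every form $W$,

$$\mathbb E_kW\big(s-(w^k,w^k)\big)=W(s)-2h\langle Ws,(Hc,Hc)\rangle+h\sum_iW\big((P_ic,P_ic)\big),$$

and the last two terms are $O(h)\|W\|\|s\|^2$. Apply this to $W\circ D_{k+1}$ and use $D_{k+1}s=s+h(p,0)-\theta_{k+1}(c,p/2)+O(h^2)\|s\|$. ∎

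Next we show that the expected energy can never sit almost entirely in the momentum variable.

**Lemma 3.3.** *For all $k$ we have $\mathbb E\|x^k-\hat x\|^2\asymp N_k$.*

*Proof.* The upper bound and the case $k=0$ are immediate. Since $\mathbb E_k\|x^{k+1}-\hat x\|^2\ge(1-Ch)\|c^k\|^2$ and $N_{k+1}\le N_k$, it remains to show $\mathbb E\|c^k\|^2\ge N_k/C$.

Let $j_0=\max(0,k-M)$. For $j_0\le j\le k$ put

$$\tau_j=(k-j)h,\qquad \bar c^j=c^j+\tau_jp^j,\qquad \psi_j=\mathbb E\|\bar c^j\|^2.$$

In this range $\mathbb E\|s^j\|^2\asymp N_k$ by (3.3). For $j<k$, Lemma 3.2 with $W(s)=\|c+\tau_{j+1}p\|^2$ gives

$$\begin{aligned}\mathbb E_j\|\bar c^{j+1}\|^2={}&\|\bar c^j\|^2-2h(1+\tau_j)\langle\bar c^j,Hc^j\rangle+h(1+\tau_j)^2\sum_i\|P_ic^j\|^2\\&-\theta_{j+1}\langle\bar c^j,\bar c^j+c^j\rangle+O(h^2)\|s^j\|^2.\end{aligned}$$

By (2.1), $\sum_i\|P_ic\|^2\ge\kappa^{-2}\|c\|^2$. Also $\|c^j\|^2+\|\bar c^j\|^2\ge\tau_j^2\|s^j\|^2/3$. Applying Young's inequality to the mixed terms, we obtain

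$$\psi_{j+1}\ge(1-Ch)\psi_j+C^{-1}h\tau_j^2N_k-Ch^2N_k .$$

Iterating at most $M$ times yields

$$\mathbb E\|c^k\|^2=\psi_k\ge C^{-1}\Big(\psi_{j_0}+N_k\,h\sum_{j=j_0}^{k-1}\tau_j^2\Big)-ChN_k .$$

If $k\ge M$, then $h\sum_j\tau_j^2\ge1/3$. If $k<M$, then $\psi_0\ge\|\hat x\|^2\ge N_k/C$. In both cases the last term is absorbed because $M$ is large. ∎

## 4 Convergence Analysis

By (3.2), the decay rate depends on how the energy is divided between $\|c\|^2$ and $\|p\|_*^2$. We first compute how a single Kaczmarz step contributes to each of them over time.

For an eigenvalue $\mu\in[\kappa^{-1},\kappa]$ of $H$, the operator $B$ acts as a $2\times2$ matrix with trace $-\mu$ and determinant $\mu$. This matrix is stable, so $\|e^{\tau B}\|\le Ce^{-\tau/C}$ by compactness. For a quadratic form $Q$ put

$$\mathcal JQ(s)=\int_0^\infty Q(e^{\tau B}s)\,d\tau,\qquad \mathcal KQ(s)=\sum_i\mathcal JQ\big((P_ic,P_ic)\big).$$

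Then $\|\mathcal JQ\|\le C\|Q\|$ and

$$\mathcal L\mathcal JQ=-Q+\mathcal KQ. \tag{4.1}$$

**Lemma 4.1.** *For $\alpha\in\mathbb R$ let $Q_1=\|c\|^2-\|p\|_*^2-\alpha\mathcal E_0$ and $Q_2=\|p\|^2-\alpha\mathcal E_0$. Then*

$$\mathcal KQ_1=\mathcal KQ_2=Z_\alpha:=\frac12\sum_i\big\langle r_i,\big(I-\alpha(I+2\beta_i)\big)r_i\big\rangle .$$

*In particular, $Z_{\nu_-}\ge0\ge Z_{\nu_+}$.*

*Proof.* We have $e^{\tau B}(y,y)=(\varphi_\tau(H)y,\chi_\tau(H)y)$, where

$$\dot\varphi=\chi-\mu\varphi,\qquad \dot\chi=-\mu\varphi,\qquad \varphi_0=\chi_0=1.$$

The derivatives of $\chi^2$, $\varphi^2$ and $(\chi-\varphi)^2$ are $-2\mu\varphi\chi$, $2\varphi\chi-2\mu\varphi^2$ and $2\varphi\chi-2\chi^2$. Integrating them over $[0,\infty)$ gives

$$\int_0^\infty\chi_\tau^2\,d\tau=\int_0^\infty\varphi_\tau\chi_\tau\,d\tau=\frac1{2\mu},\qquad \int_0^\infty\varphi_\tau^2\,d\tau=\frac1{2\mu}+\frac1{2\mu^2}. \tag{4.2}$$

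Take $y=A_{(i)}^\top r_i$ and use (2.2). We find that $\mathcal K$ maps $\|c\|^2$, $\|p\|^2$ and $\|p\|_*^2$ to

$$\frac12\sum_i\langle r_i,(I+\beta_i)r_i\rangle,\qquad\frac12\sum_i\|r_i\|^2,\qquad\frac12\sum_i\langle r_i,\beta_ir_i\rangle,$$

respectively. The claim follows by linearity. ∎

**Lemma 4.2.** *Let $\alpha\in[0,\frac13]$ and $\Lambda\ge1$. Let $U$ be a quadratic form with $\|U\|=O(\Lambda)$, and put $F=U-\mathcal KU-Z_\alpha$. There is a constant $C_1\ge1$ such that, whenever $C_1\Lambda\le t_l\le t_k\le M^2/\Lambda$,*

$$F\le0\ \Longrightarrow\ \frac{N_k}{N_l}\le C\,\frac{\Gamma_\alpha(t_k)}{\Gamma_\alpha(t_l)},\qquad F\ge0\ \Longrightarrow\ \frac{N_k}{N_l}\ge\frac{e^{-C\sigma t_k}}{C}\,\frac{\Gamma_\alpha(t_k)}{\Gamma_\alpha(t_l)}.$$

*Proof.* Put $W_a=-\mathcal J(Q_a+U)$ for $a=1,2$. Then $\|W_a\|\le C\Lambda$, and $\mathcal LW_a=Q_a+F$ by (4.1) and Lemma 4.1. Define the corrected energy

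$$V_j=\mathcal E+\tfrac12\vartheta_jW_1+hW_2.$$

For $j\ge l$ we have $\Lambda(\vartheta_j+h)\le2C_1^{-1}+C_1^{-1/2}$. Hence $\frac12\mathcal E\le V_j\le2\mathcal E$ if $C_1$ is large.

Let $\epsilon_j=\Lambda h(\vartheta_j+h)^2$, $\theta=\theta_{j+1}$ and $s=s^j$. Apply (3.2) to $\mathcal E$ and Lemma 3.2 to $W_1$ and $W_2$. Relative to $\|s\|^2$, the remainders are:

- $O(h\theta_j)$ from (3.2);
- $O(\Lambda(\vartheta_j+h)(\theta_j+h^2))$ from the last two terms in Lemma 3.2;
- $O(\Lambda h\vartheta_j^2)$ from replacing $\vartheta_{j+1}W_1(s)$ by $\vartheta_jW_1(s)$.

Each is $O(\epsilon_j)$. Moreover,

$$\tfrac12Q_1-2\|c\|^2-\|p\|_*^2=-\tfrac{3+\alpha}2\mathcal E_0,\qquad Q_2-\|p\|^2=-\alpha\mathcal E_0.$$

Consequently

$$\mathbb E_jV_{j+1}(s^{j+1})=V_j(s)-\Big(\frac{3+\alpha}2\theta+\alpha h^2\Big)\mathcal E_0(s)+\Big(\frac\theta2+h^2\Big)F(s)-h\Delta(c)+O(\epsilon_j)\|s\|^2 .$$

Replacing $\mathcal E_0$ by $V_j$ costs another $O(\epsilon_j)\|s\|^2$, and $(\theta+h^2)^2\le\epsilon_j$. If $F\le0$, we obtain

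$$\mathbb EV_{j+1}(s^{j+1})\le(1-\theta_{j+1})^{(3+\alpha)/2}\,e^{-\alpha h^2+C\epsilon_j}\,\mathbb EV_j(s^j).$$

If $F\ge0$, the reverse inequality holds with $C\epsilon_j$ replaced by $-C\epsilon_j-Ch\sigma$. Multiply these inequalities for $l\le j<k$. By (2.3), $\prod_j(1-\theta_{j+1})\asymp(t_l/t_k)^2$ and $\sum_j\epsilon_j\le C\Lambda(t_l^{-1}+h^2t_k)\le C$. This proves both claims. ∎

### 4.1 Two-sided bounds for every system

**Theorem 4.3.** *Under (2.1), for every $b$ and every $k$ with $t_k\le M^2$,*

$$C^{-1}e^{-C\sigma t_k}\,\Gamma_{\nu_+}(t_k)\le\frac{\mathbb E\|x^k-\hat x\|^2}{\|\hat x\|^2}\le C\,\Gamma_{\nu_-}(t_k).$$

*Proof.* Let $l$ be the first index with $t_l\ge C_1$. For $k\le l$ we have $N_k\asymp\|\hat x\|^2$ by (3.3). For $k>l$ apply Lemma 4.2 with $U=0$ and $\Lambda=1$. Taking $\alpha=\nu_-$ gives the upper bound for $N_k$, and $\alpha=\nu_+$ gives the lower bound. Lemma 3.3 transfers both to the error. ∎

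**Remark 4.4.**

1. Let $\sigma=0$ and $\varepsilon\ge M^{-3}$. ARBK reaches relative mean square error $\varepsilon$ only when $t_k\ge\varepsilon^{-3/10}/C$, whatever $b$ is. The non-accelerated method contracts by $1-h/\kappa$ per step and needs $O(\log(1/\varepsilon))$ epochs.
2. For $\sigma=0$ the power law lasts for order $M$ epochs. This is one mechanism by which fewer blocks save epochs.
3. The exponent has a simple reading. When the $\beta_i$ are equal scalars, the proof of Lemma 4.1 assigns the shares $\frac{1+\nu}2$ and $\frac{1-\nu}2$ of the energy to $\|c\|^2$ and $\|p\|_*^2$. By (3.2), these are damped at rates of about $4/t$ and $2/t$. The weighted mean is $(3+\nu)/t$. Equal shares would give the exponent $3$ of [8].

### 4.2 The exact exponent

Now let $M=m$. If the $\beta_i$ differ, energy moves between the rows and their contributions are averaged. Consider the graph on the rows with edge weights $G_{ij}^2=\langle a_i,a_j\rangle^2$. Its spectral gap $\omega$ is the largest number such that

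$$\frac12\sum_{i,j}G_{ij}^2(u_i-u_j)^2\ge\omega\|u\|^2\qquad\text{whenever }\sum_iu_i=0.$$

It is positive unless the rows split into two mutually orthogonal families.

**Lemma 4.5.** *If $g'\ge\frac12$ on $[\kappa^{-1},\kappa]$, then for all $u\in\mathbb R^m$,*

$$\sum_{i,j}g(G)_{ij}^2(u_i-u_j)^2\ge\frac14\sum_{i,j}G_{ij}^2(u_i-u_j)^2.$$

*Proof.* With $X=\operatorname{Diag}(u)$, the two sums are $\|g(G)X-Xg(G)\|_F^2$ and $\|GX-XG\|_F^2$. In an orthonormal eigenbasis of $G$, these commutators have entries $(g(\mu_a)-g(\mu_b))X_{ab}$ and $(\mu_a-\mu_b)X_{ab}$. Compare them entry by entry. ∎

**Theorem 4.6.** *Let $M=m$, let the rows have norm one, and assume (2.1) and $\omega>0$. Put $\Lambda=1+\omega^{-1}\log m$. For every $b$ and every $k$ with $t_k\le m^2/\Lambda$,*

$$\frac{1}{C\Lambda^{\nu_+-\nu_-}}\le\frac{\mathbb E\|x^k-\hat x\|^2}{t_k^{-3-\nu}e^{-\nu t_k/m}\|\hat x\|^2}\le C\Lambda^{\nu_+-\nu_-}.$$

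Since $\nu_+-\nu_-<1/3$, the loss is at most of order $(\log m)^{1/3}$ when $\omega$ is bounded below.

*Proof.* For $u\in\mathbb R^m$ write $R[u]=\sum_iu_ir_i^2$, so that $\|R[u]\|\le\kappa\|u\|_\infty$. Let $g_\tau(\mu)=\mu\varphi_\tau(\mu)$. Since $A\varphi_\tau(H)A^\top=g_\tau(G)$,

$$\mathcal KR[u]=R[\mathbf Ku],\qquad \mathbf K_{ij}=\int_0^\infty g_\tau(G)_{ij}^2\,d\tau .$$

The matrix $\mathbf K$ is symmetric and nonnegative. By (4.2), its $i$-th row sum is $\frac12(G+I)_{ii}=1$.

We have $g_0(\mu)=\mu$, so $g_\tau'\ge\frac12$ on $[\kappa^{-1},\kappa]$ for $\tau\le1/C$. For $u$ with zero sum, Lemma 4.5 gives

$$\langle u,(I-\mathbf K)u\rangle=\frac12\sum_{i,j}\mathbf K_{ij}(u_i-u_j)^2\ge\frac\omega C\|u\|^2 .$$

Now $Z_\nu=R[\zeta]$ with $\zeta_i=\frac12(1-\nu(1+2\beta_i))$, and the definition of $\nu$ says exactly that $\sum_i\zeta_i=0$. Hence

$$u=\int_0^\infty e^{-\tau(I-\mathbf K)}\zeta\,d\tau$$

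solves $(I-\mathbf K)u=\zeta$. The matrices $e^{-\tau(I-\mathbf K)}$ are stochastic, so the integrand has maximum norm at most $C\min(1,\sqrt m\,e^{-\omega\tau/C})$. Thus $\|u\|_\infty\le C\Lambda$. With $U=R[u]$ and $\alpha=\nu$, the form $F$ in Lemma 4.2 vanishes.

If $t_k\le C_1\Lambda+1$ and $t_k\le m^2/\Lambda$, then $t_k\le Cm$, and the claim follows from Theorem 4.3. For larger $t_k$, apply both bounds of Lemma 4.2 from the first index $l$ with $t_l\ge C_1\Lambda$, and use Lemma 3.3. ∎

### 4.3 Single runs

A lower bound in mean square could be caused by rare runs. The next theorem excludes this when the rows are incoherent and none is nearly orthogonal to the span of the others. In this subsection constants may also depend on $\eta$.

**Theorem 4.7.** *Let $M=m$, $\eta>0$ and $0<\delta\le1$. Assume (2.1) and, for all $i\ne j$ and all integers $d\ge0$,*

$$\|a_i\|^2\beta_i\ge1+\eta,\qquad |\langle a_i,H^da_j\rangle|\le\delta\kappa^d,\qquad |\langle a_i,H^d\hat x\rangle|\le\delta\kappa^d\|\hat x\|. \tag{4.3}$$

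*Then for $0<\varepsilon\le1$ and $t_k\le\min(m,1/\sigma)$,*

$$\mathbb P\left(\left|\frac{\|x^k-\hat x\|^2}{\mathbb E\|x^k-\hat x\|^2}-1\right|>\varepsilon\right)\le C\varepsilon^{-2}\,t_k^6\,\delta^{1/C}.$$

*Proof.* Normalize $\|\hat x\|=1$. Put $T_ks=D_{k+1}(s-h(Hc,Hc))$, $\xi_j^k=\mathbf 1_{\{i_k=j\}}-h$ and $r^k=Ac^k$. Then (3.1) reads

$$s^{k+1}=T_ks^k-\sum_j\xi_j^kr_j^k\,D_{k+1}(a_j,a_j).$$

The first component of $T_{k-1}\cdots T_{l+1}D_{l+1}(y,y)$ is $\varphi^{k,l}(H)y$ for a polynomial $\varphi^{k,l}$. With $g^{k,l}=G\varphi^{k,l}(G)$ and $\bar r^k=\mathbb Er^k$, we get

$$r_i^k=\bar r_i^k-\sum_{l<k}g_{ii}^{k,l}\xi_i^lr_i^l-o_i^k,\qquad o_i^k=\sum_{l<k}\sum_{j\ne i}g_{ij}^{k,l}\xi_j^lr_j^l. \tag{4.4}$$

*Step 1: the kernel.* Write $\tau=(k-l)h$. We claim that, with $\delta_1=\delta^{1/C}$,

$$\|g^{k,l}\|\le Ce^{-\tau/C},\qquad\|\bar r^k\|\le Ce^{-kh/C}, \tag{4.5}$$

$$|g_{ij}^{k,l}|\le C\delta_1e^{-\tau/C}\quad(i\ne j),\qquad\|\bar r^k\|_\infty\le C\delta_1, \tag{4.6}$$

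$$h\sum_{k>l}(g_{ii}^{k,l})^2\le1-1/C. \tag{4.7}$$

We have $T_k=I+hB+O(h(\vartheta_k+h))$. Thus $T_k$ contracts the form $\mathcal JI\asymp\|s\|^2$ by the factor $1-h/C$ once $t_k\ge C$. The earlier steps cost only a constant factor. This gives (4.5).

For (4.6), equip polynomials with the submultiplicative norm $|\sum_d\gamma_d\mu^d|_\kappa=\sum_d|\gamma_d|(2\kappa)^d$. As $2\times2$ matrices of polynomials in $H$, all $T_k$ and $D_k$ equal $I+O(h)$ in this norm. Hence

$$|\varphi^{k,l}-1|_\kappa\le e^{C\tau}-1. \tag{4.8}$$

By (4.3), $|g_{ij}^{k,l}|=|\langle a_i,\varphi^{k,l}(H)a_j\rangle|\le\delta e^{C\tau}$ for $i\ne j$. Likewise $|\bar r_i^k|\le\delta e^{Ckh}$. A weighted geometric mean of these bounds and (4.5) gives (4.6).

For (4.7), note that

$$\mathcal E(T_ks)\le\|c-hHc\|^2+\|p-hHc\|_*^2\le\mathcal E(s)-h(2-Ch)\|Ac\|^2$$

and $\mathcal E(D_{l+1}(a_i,a_i))\le2$. Telescoping gives

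$$h\sum_{k>l}\sum_j(g_{ij}^{k,l})^2\le1+Ch. \tag{4.9}$$

For $\tau\le1/C$, (4.8) and $d+1\le2^d$ show that $\mu\varphi^{k,l}(\mu)$ has derivative at least $\frac12$ on $[0,\kappa]$. For these $\tau$, Lemma 4.5 with $u$ the $i$-th unit vector gives

$$4\sum_{j\ne i}(g_{ij}^{k,l})^2\ge\sum_{j\ne i}G_{ij}^2=\big((G-G_{ii}I)^2\big)_{ii}\ge\frac{\big(G^{-1}(G-G_{ii}I)^2\big)_{ii}}\kappa=\frac{G_{ii}(G_{ii}\beta_i-1)}\kappa\ge\frac\eta{\kappa^2}.$$

So the terms with $j\ne i$ contribute at least $1/C$ to (4.9). Since $M$ is large, (4.7) follows.

*Step 2: the residual stays spread out.* Fix a final index $k_*$ and put $t=t_{k_*}$. For complex scalar processes define

$$\|X\|_q^q=h\sum_{k\le k_*}\mathbb E|X^k|^q,\qquad(\mathcal V_iX)^k=\sum_{l<k}g_{ii}^{k,l}\xi_i^l\,\mathbb E_lX^l.$$

By orthogonality of martingale differences and (4.7), $\mathcal V_i$ has norm at most $1-1/C$ for $q=2$. By (2.4), (4.5) and the Cauchy-Schwarz inequality,

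$$\mathbb E|(\mathcal V_iX)^k|^4\le Ch\sum_{l<k}e^{-\tau/C}\,\mathbb E|X^l|^4,$$

so its norm is at most $C$ for $q=4$. The Riesz-Thorin theorem provides $q\in(2,3]$, depending only on $\kappa$ and $\eta$, for which the norm is still at most $1-1/C$. We fix this $q$. Then (4.4) implies

$$\|r_i\|_q\le C\big(\|\bar r_i\|_q+\|o_i\|_q\big).$$

Let $\Sigma=\max_{k\le k_*}\mathbb E\|s^k\|^q$, which is finite and at least one. Put $Y_i^{k,l}=\sum_{j\ne i}(g_{ij}^{k,l}r_j^l)^2$. The $l$-th increment of $o_i^k$ has conditional second moment at most $hY_i^{k,l}$ and conditional $q$-th absolute moment at most $Ch(Y_i^{k,l})^{q/2}$. By (4.5) and (4.6),

$$\max_iY_i^{k,l}\le C\delta_1^2e^{-\tau/C}\|s^l\|^2,\qquad\sum_iY_i^{k,l}\le Ce^{-\tau/C}\|s^l\|^2.$$

Apply (2.4), sum over $i$, and use $\sum_iy_i^{q/2}\le(\max_iy_i)^{q/2-1}\sum_iy_i$ in both terms. With Minkowski's inequality this gives $\sum_i\mathbb E|o_i^k|^q\le C\delta_1^{q-2}\Sigma$. Also $\sum_i|\bar r_i^k|^q\le C\delta_1^{q-2}$. Therefore

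$$\sum_i\|r_i\|_q^q\le C\delta_1^{q-2}\,t\,\Sigma. \tag{4.10}$$

*Step 3: quadratic forms concentrate.* Let $W$ be a quadratic form with $\|W\|\le C$, and let $k\le k_*$. The expectation of $W(s^k)$, when the recursion starts from $s$ at time $l$, is a quadratic form $W_l(s)$. Its norm is at most $C$ by (3.3).

Put $\widetilde W=W_{l+1}\circ D_{l+1}$. The martingale increment $W_{l+1}(s^{l+1})-W_l(s^l)$ equals $r_{i_l}^ly_{i_l}^l$ minus its conditional mean, where

$$y_i^l=-2\langle\widetilde Ws^l,(a_i,a_i)\rangle+r_i^l\,\widetilde W\big((a_i,a_i)\big).$$

Since $\|A\|\le C$, we have $\sum_i|y_i^l|^q\le\|y^l\|^q\le C\|s^l\|^q$. By (2.5), the Cauchy-Schwarz inequality and (4.10),

$$\mathbb E\big|W(s^k)-\mathbb EW(s^k)\big|^{q/2}\le Ch\sum_{l<k}\sum_i\mathbb E|r_i^ly_i^l|^{q/2}\le C\delta_1^{q/2-1}t\,\Sigma. \tag{4.11}$$

Taking $W=I$ gives $\Sigma\le C+C\delta_1^{q/2-1}t\,\Sigma$. If the coefficient of $\Sigma$ on the right exceeds $\frac12$, the asserted probability bound is trivial. Otherwise $\Sigma\le C$.

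Finally take $k=k_*$ and $W(s)=\|c-hp\|^2/(1-\theta_k)^2$, so that $W(s^k)=\|x^k-\hat x\|^2$. Its mean is at least $t^{-10/3}/C$ by Theorem 4.3. Markov's inequality and (4.11) bound the probability in question by $C\varepsilon^{-q/2}t^{1+5q/3}\delta_1^{q/2-1}$. Since $q\le3$, the theorem follows. ∎

## 5 Examples

The following examples are analytic; no numerical experiments are reported.

### 5.1 Gaussian and circulant systems

**Corollary 5.1.** *Let $A$ have independent standard normal entries, with $M=m$ and $m/n\to\rho\in(0,1)$. With probability tending to one over $A$, the following hold, with constants depending only on $\rho$.*

*(a) For every $b$ and all $t_k\le m$,*
$$\mathbb E\|x^k-\hat x\|^2\asymp t_k^{-3-\frac{n-m}{3n-m}}\,\|\hat x\|^2 .$$

*(b) Let $b=A\bar x$ for a fixed $\bar x\ne0$. For each $k$ with $t_k\le m^{1/C}$, the same estimate holds for $\|x^k-\hat x\|^2$ itself with probability at least $1-m^{-1/C}$.*

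*Proof.* After normalization, the rows are independent and uniform on the sphere. We use two standard facts [18]. The singular values of the Gaussian matrix lie within $\sqrt m+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$. An $L$-Lipschitz function on the sphere deviates from its mean by more than $Lu$ with probability at most $2e^{-nu^2/C}$.

The first fact and concentration of the row norms give (2.1) with some $\kappa_0=\kappa_0(\rho)$. Given the other rows, $1/\beta_i=\sin^2\phi_i$ is a $2$-Lipschitz function of $a_i$ with mean $1-(m-1)/n$. Hence, with probability tending to one, $1/\beta_i=1-m/n+O(m^{-1/4})$ for all $i$. Then $\nu_\pm=\frac{n-m}{3n-m}+O(m^{-1/4})$, and Theorem 4.3 gives (a). The first condition in (4.3) also follows.

For the other two conditions, let $y$ be $a_j$ with $j\ne i$, or $\bar x/\|\bar x\|$. Condition on the rows other than $i$, and suppose that $H'=\sum_{j\ne i}a_ja_j^\top$ has norm at most $\kappa_0$. The function

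$$a\mapsto\langle a,(H'+aa^\top)^dy\rangle$$

is odd and has Lipschitz constant at most $(2d+1)(\kappa_0+1)^d$ on the sphere. Take $u=(d+1)m^{-1/4}$ and a union bound over $i$, $y$ and $d$. With probability tending to one, all these values are at most $m^{-1/4}(6\kappa_0+6)^d$ in modulus.

Moreover, $\hat x$ is the projection of $\bar x$ onto a uniformly random $m$-dimensional subspace. So $\|\hat x\|^2\ge\frac\rho2\|\bar x\|^2$ with probability tending to one, and $\langle a_i,H^d\hat x\rangle=\langle a_i,(A^\top A)^d\bar x\rangle$. Theorem 4.7 applies with $\kappa=6\kappa_0+6$ and $\delta=Cm^{-1/4}$, which gives (b). ∎

For the shape $500\times784$ used in [1], the formula gives an exponent of about $3.15$.

For a deterministic family, let $G$ be circulant with diagonal $1$ and neighboring entries $a/2$, where $0\le a<1$. All $\beta_i$ equal $\frac1m\sum_j(1+a\cos(2\pi j/m))^{-1}$, which tends to $(1-a^2)^{-1/2}$. The two bounds of Theorem 4.3 then match, and the exponent tends to

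$$3+\frac{\sqrt{1-a^2}}{2+\sqrt{1-a^2}}.$$

Every value in $(3,10/3]$ arises in this way.

### 5.2 Orthonormal rows

For $G=I$ and $M=m$, Theorem 4.3 gives the mean square law $t^{-10/3}e^{-t/(3m)}$. Typical runs behave quite differently.

**Proposition 5.2.** *Let $G=I$, $M=m$ and $\|\hat x\|=1$. Then $\mathbb E\|x^k-\hat x\|\le C\sqrt m\,e^{-t_k/C}$ for all $k$. For every $q>2$ and $t_k\le m$,*

$$\mathbb E\|x^k-\hat x\|^q\ge C^{-q}\,t_k^{-10(q-1)/3}\big(e^{t_k/C}/\sqrt m\big)^{q-2}.$$

*Proof.* Consider the components $(c,p)\in\mathbb R^2$ of the state along $a_i$. Drawing another row does not affect them before $D$ is applied. Drawing row $i$ at step $l$ replaces them by $(0,u)$ with $u=p-c$.

The next draw of row $i$ occurs after a geometric time $T$ with mean $m$. By (3.1), the pair is then $(hT\pi_1u,\pi_2u)$ with $\pi_1,\pi_2\in[1-T\theta_l,1]$. The next value of $u$ therefore satisfies

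$$|u'|\le\big(|1-hT|+\vartheta_l\,hT(1+hT)\big)|u|.$$

As $m\to\infty$, $hT$ converges in law to a standard exponential variable $X$, with $\mathbb Ee^{hT/2}$ bounded, and $\mathbb E|1-X|=2/e<0.8$. So there is $a>0$ such that the conditional mean of $e^{ahT}|u'|$ is at most $0.9|u|$ whenever $m\ge C$ and $t_l\ge C$.

Start at the first index $l$ with $t_l\ge C$. During a waiting time $T$, the quantity $|c|+|p|$ grows by at most the factor $1+hT$. Summing the geometric series over successive draws bounds $e^{a(k-l)h}\,\mathbb E(|c^k|+|p^k|)$ by $C\,\mathbb E(|c^l|+|p^l|)$. Summing over $i$ and using (3.3) gives the first claim.

For the second claim, apply Hölder's inequality in the form $\mathbb EY^q\ge(\mathbb EY^2)^{q-1}/(\mathbb EY)^{q-2}$ to $Y=\|x^k-\hat x\|$, and use Theorem 4.3. ∎

If all $|b_i|$ are equal, this example satisfies (4.3) with $\delta=m^{-1/2}$ and $\eta=0$. Hence the assumption $\eta>0$ in Theorem 4.7 cannot be dropped.

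### 5.3 Restarts and the sparse objective

The results hold for any start $x^0=z^0\in\mathcal X$, with $\hat x$ in the bounds and in (4.3) replaced by $\hat x-x^0$. The acceptance test of the restarted method in [1] can only reduce the error. A restart cycle of length $K$ with $t_K\le M^2$ therefore multiplies the mean square error by at most $C\Gamma_{\nu_-}(t_K)$, compared with order $t_K^{-2}$ in [1].

Now let $f(x)=\lambda\|x\|_1+\frac12\|x\|^2$, so that ARBK returns the soft thresholded vector $S_\lambda(A^\top y^k)$ of its dual iterate. Let $\hat y$ be a dual solution, $\hat d=A^\top\hat y$, and let $J$ be the support of $\hat x$. Assume that the column submatrix $A_J$ satisfies (2.1) and that $\varrho=\min_j\big||\hat d_j|-\lambda\big|>0$.

For $\|d-\hat d\|\le\varrho$, the vector $S_\lambda(d)-\hat x$ equals $d-\hat d$ on $J$ and vanishes elsewhere. In this region the errors obey (3.1) for the matrix $A_J$. Also $\|A^\top y\|\le\sqrt\kappa\,\|A\|\,\|A_J^\top y\|$ for all $y$. Suppose that a run or restart cycle begins with

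$$\|A\|\,\|A_J^\top(y^0-\hat y)\|\le\epsilon\varrho.$$

By (3.3) and the maximal inequality for nonnegative supermartingales, it agrees with that linear recursion forever with probability at least $1-C\epsilon^2$. Thus, when $A_J$ and the initial error satisfy the hypotheses of Theorem 4.7, the bounds of Theorem 4.3 hold for the sparse run, with this additional failure probability.

For single rows we have $\sigma=\max_i\sum_{j\notin J}A_{ij}^2$ here. The window $t\le1/\sigma$ is therefore long only if the columns outside the support carry little of each row. The sparse experiments of [1] are not in this regime.

## 6 Conclusions

On well-conditioned minimum norm problems with independent rows, the random steps of single-row ARBK almost conserve energy. The decay that remains is a power law whose exponent lies in $(3,10/3]$ and, for well-connected rows, is determined by $\operatorname{tr}(AA^\top)^{-1}$. The law holds for every right-hand side and describes typical runs on Gaussian systems. Restarts thus remove a slowdown that is present on every such system, not only in the worst case.

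Our constants depend on the conditioning, and the single-run result reaches $m^{1/C}$ epochs rather than $m$. Dependent rows and the global dynamics for the sparse objective are not covered.
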